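\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{framework}{Framework}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reparameterized Gradient Descent:\\
A Separation from Mirror Descent for Online Matrix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on squared weights attains the $O(\sqrt{T\log d})$ regret of multiplicative weights, and in continuous time every mirror descent is gradient descent on some over-parameterized model. Can a smooth reparameterization always replace the mirror map? We show that it cannot. In online learning of $d\times d$ density matrices, mirror descent has regret $O(\sqrt{T\log d})$. For \emph{every} $G$-smooth parameterization, with any number of parameters, unconstrained gradient descent with step size $O(1/(G\sqrt T))$ has regret $\Omega(\min\{T^{3/5},d^{1/3}\sqrt T\})$. Moreover, a guarantee $D/\eta+O(\eta T)$ valid for all small step sizes $\eta$ forces $DG=\Omega(d^{1/3})$, whereas $DG=O(\log d)$ suffices for vectors. Among parameterizations whose gradient flow is a mirror flow, we determine the optimal order, $DG=\Theta(\sqrt d)$.
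\end{abstract}

\section{Introduction}\label{sec_intro}

Mirror descent adapts to the geometry of a learning problem through its regularizer. Deep learning mostly keeps the Euclidean update and changes the model instead. These two approaches are closely related. \citet{aw_winnow,aw_reparam} showed that gradient descent on squared weights recovers the logarithmic dimension dependence of multiplicative updates, and they asked how generally the guarantees of mirror descent survive such a reparameterization. Later work proved regret bounds when a compatible parameterization with bounded derivatives is \emph{given} \citep{ghai,barakat}. \citet{lwla} proved that every mirror flow is the gradient flow of an over-parameterized model, with no bound on the derivatives of that model. This leaves an existence problem: is there always a smooth parameterization on which gradient descent has the guarantee of mirror descent? We give a negative answer for the standard matrix version of the experts problem.

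{\bf Representation.} Let $\K=\{X\in\Sym: X\succeq0,\ \tr X=1\}$, where $\Sym$ is the space of real symmetric $d\times d$ matrices and $d\ge2$. In round $t$ the learner plays $X^{(t)}\in\K$ and then receives a gain matrix $M^{(t)}\in\Sym$. Its regret is
\begin{equation}\label{eq_regret}
\lambda_{\max}\Big(\sum_{t=0}^{T-1}M^{(t)}\Big)-\sum_{t=0}^{T-1}\ip{M^{(t)}}{X^{(t)}}.
\end{equation}
This problem underlies online PCA and online learning of quantum states. A \emph{parameterization} is a map $h:\W\to\K$, where $\W$ is a real Hilbert space of finite or infinite dimension. It may be a matrix factorization, a deep network, or a map designed for the given $d$ and $T$.

{\bf Algorithmic Framework.} The learner plays $h(w^{(t)})$ and takes a gradient step on $w\mapsto\ip{M^{(t)}}{h(w)}$. Our setting resembles that of the composite analysis of \citet{ntv}. They follow the \emph{outputs} of the model, where the problem is convex. They assume that a desired output displacement nearly solves a linear system in the Jacobian of $h$, and they control the remaining error by a Hessian bound $G$. We adopt a Hessian bound of this kind, and a similar linear system appears in our argument. We show that (A) low regret makes closed loops of gain matrices almost harmless at a suitable iterate, (B) this forces the linearized system to hold more accurately than Taylor's theorem predicts, and (C) such accuracy contradicts $h\succeq0$ unless the learner moves slowly.

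{\bf Regret Analysis.} The step size enters through the scale-free number $\kappa=\eta G$, and $\kappa\le1$ is the usual stability condition. For vectors, squared weights give regret $O(\kappa^{-1}\log d+\kappa T)$. We show that for matrices no parameterization has such a bound: $\log d$ must be replaced by a power of $d$.

{\bf Contributions and Outline.}
\begin{itemize}
\item We prove a finite-horizon lower bound for all smooth parameterizations (Theorem~\ref{thm_general}). It requires no symmetry, injectivity or compatibility with a regularizer. It also covers momentum and implicit steps. To our knowledge, it is the first separation from mirror descent that holds for every smooth parameterization.
\item For a parameterization that realizes a mirror flow with regret $D$, we prove $DG\ge\sqrt{d-1}/22$ (Theorem~\ref{thm_mirror}). Here the Hessian need only be bounded at reachable points.
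\item We construct an explicit realization with $DG=O(\sqrt d)$ (Theorem~\ref{thm_upper}), so this order is sharp.
\end{itemize}
Section~\ref{sec_related} reviews earlier work and Section~\ref{sec_background} fixes notation. Section~\ref{sec_framework} gives the key insight and the assumptions. Section~\ref{sec_results} states the results, and Section~\ref{sec_conclusion} states their limits. Proofs are in the Appendix.

\section{Related Work}\label{sec_related}

\textbf{Reparameterizing Mirror Descent.}
The equivalence of \citet{aw_reparam} requires the Jacobian $H$ of the model to satisfy $HH^\top=(\nabla^2\Omega)^{-1}$ for a regularizer $\Omega$. Under conditions of this kind, \citet{ghai} obtained regret $O(T^{2/3})$ for projected gradient descent, and \citet{barakat} improved it to $O(\sqrt T)$. The constants depend on derivatives of the parameterization. The converse of \citet{lwla} uses Nash's embedding theorem and the view of mirror flow as a Riemannian gradient flow \citep{mirrorless}. Theorems~\ref{thm_mirror} and~\ref{thm_upper} determine the cost of that converse on $\K$.

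\textbf{Lower Bounds for Gradient Methods.}
Known separations concern restricted models, such as linear predictors on fixed features \citep{span} or gradient methods with diagonal preconditioning \citep{levy}. Nonlinear parameterizations escape these bounds. The closest negative result is that of \citet{barakat}, who exhibit an incompatible parameterization with linear regret. Their mechanism, an adversary that repeats a loop, also appears in \citet{soleymani}, and we use loops as well. The new difficulty is that the parameterization is arbitrary. It may be compatible, and its extra parameters may change after each loop so that repeating the loop stops being profitable.

\textbf{Online Matrix Learning.}
Matrix multiplicative weights has regret $O(\sqrt{T\log d})$ for gains of operator norm at most one \citep{tsuda,arora_kale}; see \citet{kuzmin} for PCA and \citet{aaronson} for quantum states. \citet{garber} studied gradient ascent on the factorization $ww^\top$ and proved regret bounds in a semi-adversarial model. The regularizer $-2\tr X^{1/2}$ in our construction was used in matrix learning by \citet{alo}.

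\section{Background}\label{sec_background}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We write $f_M(w)=\ip{M}{h(w)}$. Since we work with gains, descent on the loss is ascent on $f_M$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, and may change between occurrences.

\begin{definition}[Worst-case regret]
For a deterministic learner, $\Reg_T$ is the supremum of \eqref{eq_regret} over all sequences with $\|M^{(t)}\|_1\le1$.
\end{definition}

Lower bounds for this class of gains also apply to the larger class $\|M^{(t)}\|\le1$.

\begin{definition}[Paths]
A \emph{leg} with matrix $M$ and duration $s$ follows $\dot w=\nabla f_M(w)$ for time $s$, where $\|M\|_1\le1$. A \emph{path} is a finite sequence of legs. Its \emph{total} and its \emph{gain} are
\[
Z=\int M(\sigma)\,d\sigma,\qquad \Gamma=\int f_{M(\sigma)}(w(\sigma))\,d\sigma .
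\]
A \emph{loop} is a path with $Z=0$. It need not end at its starting point.
\end{definition}

The following benchmark is essentially due to \citet{aw_winnow}.

\begin{lemma}[Squared weights]\label{lem_vector}
Let $P_1,\dots,P_N\in\K$ and $h(w)=\sum_jw_j^2P_j/\|w\|^2$. Start from $w_j=N^{-1/2}$, take gradient steps of size $\eta\le1/8$, and rescale to $\|w\|=1$ after each step. If $\|M^{(t)}\|\le1$, the regret against each $P_j$ is at most $(\log N)/(4\eta)+9\eta T$.
\end{lemma}

The Hessian of $f_M$ is $O(1)$ near the unit sphere, independently of $N$. For diagonal gains we may take $N=d$. For general gains, an $\eta/2$-net of unit vectors gives regret at most $d\log(5/\eta)/(4\eta)+10\eta T$.

\begin{table}[h]
\caption{Notation}
\centering
\begin{tabular}{|c l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$G$, $\kappa=\eta G$ & Smoothness of $h$, and the scale-free step size\\
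$\delta$ & Allowed deviation from plain gradient descent\\
$R=\kappa\Reg_T$ & Regret in the time scale of the gradient flow\\
$\varepsilon=\Reg_T/T+\kappa+\delta$ & Total tolerance\\
$X_v=\frac12vv^\top+\frac1{2d}I$ & Comparator associated with a unit vector $v$\\[2pt] \hline
\end{tabular}
\end{table}

\section{Lower Bound Framework}\label{sec_framework}

\subsection{Key Insight}

Take $G=1$. Suppose that the output $h(w_*)$ has a large component along $u$ and a component of order $1/d$ along $\xi\perp u$. Consider
\begin{equation}\label{eq_AB}
A=\xi\xi^\top,\qquad B=\tfrac12(u\xi^\top+\xi u^\top),\qquad \mu=\|\nabla f_B(w_*)\|^2 .
\end{equation}
Both matrices have trace norm one. The gain $B$ rewards a rotation from $u$ towards $\xi$, and $\mu$ is the rate at which the learner responds. Let $w(s)$ be the leg with matrix $B$ from $w_*$, and let $p(s)=f_A(w(s))$. The off-diagonal entry $f_B=u^\top h\xi$ grows like $\mu s$. Since $h\in\K$,
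\begin{equation}\label{eq_psd}
f_B(w)^2\le f_A(w),
\end{equation}
so $p$ must grow at least like $\mu^2s^2$.

Now let $H$ be the Jacobian of $h$ at $w(s)$ and let $v=s\nabla f_B(w(s))$. The linearized system $Hv=h(w(s))-h(w_*)$ has the following residual in direction $A$:
\begin{equation}\label{eq_residual}
\ip{A}{h(w(s))-h(w_*)-Hv}=p(s)-p(0)-sp'(s).
\end{equation}
The loops $(B,A,-B,-A)$ and $(B,-A,-B,A)$ have gains close to $+s$ and $-s$ times this residual. If neither loop hurts the learner, the residual is small and $p$ is nearly affine. A nearly affine function that starts at height $O(1/d)$ cannot dominate $\mu^2s^2$ on both sides of zero unless $\mu$ is small.

The argument tolerates small deviations from the gradient step, so we state it for the following class of methods.

\begin{framework}[Approximate gradient method]\label{fw}
Fix $w^{(0)}\in\W$, $\eta>0$ and $0\le\delta\le1/8$. For $t=0,\dots,T-1$:
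\begin{enumerate}
\item Play $X^{(t)}\in\K$ with $\|X^{(t)}-h(w^{(t)})\|\le\delta$, and receive $M^{(t)}$.
\item Set $w^{(t+1)}=w^{(t)}+\eta\nabla f_{M^{(t)}}(w^{(t)})+\zeta^{(t)}$, where $\|\zeta^{(t)}\|\le\delta\eta\sqrt G$.
\end{enumerate}
Here $X^{(t)}$ and $\zeta^{(t)}$ may be any functions of the gains received when they are chosen.
\end{framework}

Plain gradient descent is the case $\delta=0$. Common variants have $\delta=O(\kappa)$; see Appendix~\ref{app_discussion}.

\subsection{Technical Assumptions}

We need one assumption. It is the rotation-invariant form of the Hessian bound that \citet{ntv} place on each output coordinate.

\begin{assumption}\label{ass_smooth}
For every unit vector $z\in\R^d$, the function $w\mapsto z^\top h(w)z$ has a $G$-Lipschitz gradient on $\W$, where $G>0$.
\end{assumption}

The change of variable $w\mapsto\sqrt G\,w$ replaces $(G,\eta)$ by $(1,\kappa)$, and preserves $\delta$ and the regret. In the next four lemmas we use this normalization. We consider Framework~\ref{fw} under Assumption~\ref{ass_smooth}, and suppose that
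\begin{equation}\label{eq_regime}
\kappa T\ge16,\qquad \varepsilon\le1 .
\end{equation}

The first lemma deals with the extra parameters. It moves the learner to a state where almost all of the available regret has already been collected, so no loop has to be repeated.

\begin{lemma}[Anchor point]\label{lem_anchor}
There are $w_*\in\W$, $Y\in\Sym$ and a unit top eigenvector $u$ of $Y$ with
\begin{equation}\label{eq_gap}
\lambda_{\max}(Y)-\tfrac1d\tr Y\le2R
\end{equation}
and the following property. Every path from $w_*$ with at most four legs, all of the same duration $s\in[\varepsilon,1]$, satisfies
\begin{equation}\label{eq_anchor}
\Gamma\ge\ip{Z}{X_v}+\ip{Y}{X_v-X_u}-C\varepsilon s\qquad\text{for all unit vectors }v.
\end{equation}
\end{lemma}

\begin{lemma}[The learner must respond]\label{lem_direction}
There is a unit vector $\xi\perp u$ such that, with $\mu$ and $p$ as above,
\[
p(0)\le\frac4d,\qquad p'(0)\le0,\qquad \frac1{R+1}\le C(\mu+\varepsilon).
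\]
\end{lemma}

We fix this $\xi$. The next lemma bounds the residual \eqref{eq_residual}.

\begin{lemma}[Linearized system]\label{lem_loop}
If $s\in[\varepsilon,1]$ and $P\ge\max_{[0,s]}p$, then
\[
|p(s)-p(0)-sp'(s)|\le C\big(\varepsilon+s^2\sqrt{\mu P}+sP\big).
\]
\end{lemma}

Taylor's theorem alone would leave an error of order $s^2\mu$. Lemma~\ref{lem_loop} replaces it by $s^2\sqrt{\mu P}$, which is much smaller near the boundary of $\K$.

\begin{lemma}[The learner cannot respond quickly]\label{lem_slow}
We have $\mu\le C(d^{-1/3}+\varepsilon^{1/4})$.
\end{lemma}

\section{Lower Bounds and a Matching Construction}\label{sec_results}

\subsection{Arbitrary smooth parameterizations}

Lemmas~\ref{lem_direction} and~\ref{lem_slow} bound $\mu$ from both sides and give our first theorem.

\begin{theorem}\label{thm_general}
Let $h:\W\to\K$ satisfy Assumption~\ref{ass_smooth}. For every $T\ge1$, every initial point and every $\eta>0$, each method in Framework~\ref{fw} satisfies
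\[
\Reg_T\ \ge\ \frac c\kappa\,\min\Big\{\kappa T,\ (\kappa T)^{1/5},\ d^{1/3},\ (\kappa+\delta)^{-1/4}\Big\},\qquad\kappa=\eta G .
\]
\end{theorem}

The dimension of $\W$ does not appear, and $h$ may depend on $d$, $T$ and $\eta$.

\begin{corollary}\label{cor_rates}
Suppose also that $\delta\le K\kappa$. There is $c_K>0$, depending only on $K$, such that:
\begin{enumerate}
\item[(a)] If $\eta\le\lambda/(G\sqrt T)$ with $\lambda\ge1$, then
$\Reg_T\ge c_K\lambda^{-5/4}\min\{T^{3/5},\,d^{1/3}\sqrt T\}$.
\item[(b)] For every $\eta>0$, we have
$\Reg_T+\eta GT\ge c_K\min\{T^{5/9},\,d^{1/6}\sqrt T\}$.
\end{enumerate}
\end{corollary}

Part (a) includes the tuning $\lambda=O(\sqrt{\log d})$ that is optimal for vectors. With $d=T$ it gives regret $\tilde\Omega(T^{3/5})$, against $\tilde O(\sqrt T)$ for mirror descent. Part (b) applies at all step sizes. It limits every regret bound that pays the usual Taylor error $\eta G$ per round.

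The next corollary uses only the rank-one gains of online PCA.

\begin{corollary}\label{cor_pca}
Let $h$ satisfy Assumption~\ref{ass_smooth}. Suppose that, for all sufficiently small $\eta$ and all $T$, plain gradient descent has regret at most $D/\eta+r(\eta)T$ against gains $z_tz_t^\top$ with $\|z_t\|\le1$, where $0\le r(\eta)\to0$ as $\eta\to0$. Then $DG\ge c\,d^{1/3}$.
\end{corollary}

\begin{remark}
At any stable step size $\eta\le1/G$, such a guarantee is vacuous for the first $\Omega(d^{1/3})$ rounds. The guarantee of matrix multiplicative weights becomes useful after $O(\log d)$ rounds, as does Lemma~\ref{lem_vector} for diagonal gains.
\end{remark}

\subsection{Parameterizations that realize a mirror flow}

We now consider exact equivalence in continuous time, as in \citet{aw_reparam} and \citet{lwla}. A mirror flow is described by the conjugate $\Psi$ of its regularizer.

\begin{definition}[Realization]\label{def_real}
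Let $\Psi:\Sym\to\R$ be convex and $C^3$, with $\nabla\Psi(Y)\in\K$ for all $Y$. A $C^2$ map $h$ from an open subset of $\W$ to $\Sym$ \emph{realizes} $\Psi$ from $w^{(0)}$ if every path from $w^{(0)}$ exists in that set and ends at a point $w$ with $h(w)=\nabla\Psi(Z)$. For a realization, let $G$ be the supremum of $\|\nabla^2f_M(w)\|$ over these endpoints and over $\|M\|_1\le1$, and let
\[
D=\sup_{Y\in\Sym}\big[\lambda_{\max}(Y)-\Psi(Y)+\Psi(0)\big].
\]
\end{definition}

A path has gain $\Psi(Z)-\Psi(0)$, so $D$ is the worst-case regret of the flow. The product $DG$ is unchanged by rescaling the parameters.

\begin{theorem}\label{thm_mirror}
Every realization of every such $\Psi$ satisfies $DG\ge\sqrt{d-1}/22$.
\end{theorem}

For the upper bound we enlarge the parameter space until the minimum-norm solution of the linearized system for a mirror step is the Euclidean gradient. Square roots of Gaussian densities achieve this with bounded Hessians.

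\begin{theorem}\label{thm_upper}
The function $\Psi(Y)=\max_{X\in\K}\{\ip{Y}{X}+2\tr X^{1/2}\}$ has a realization in a separable Hilbert space with $D\le2\sqrt d$ and $G\le C$. The Hessian bound holds even for all $M$ with $\|M\|\le1$.
\end{theorem}

\section{Further Discussion and Conclusions}\label{sec_conclusion}

A smooth reparameterization can reproduce the guarantee of multiplicative weights for vectors, but no amount of over-parameterization reproduces it for matrices. The obstruction comes from the non-commuting gains in \eqref{eq_AB}, and it persists as the step size tends to zero.

The results have three limits. First, step sizes are constant and are measured against $1/G$. We do not exclude small actual regret when $\eta G$ exceeds $T^{-1/2}$ by a power of $d$ or $T$. Appendix~\ref{app_discussion} explains why some relation between $\eta$ and $G$ is natural. Second, Framework~\ref{fw} does not allow arbitrary projections. This restriction is necessary, since projecting onto $\K$ gives regret $O(\sqrt T)$ for our class of gains \citep{zinkevich}. Third, the order $\sqrt d$ is sharp for realizations only. The map in Theorem~\ref{thm_upper} is controlled at reachable points, and we do not claim that it satisfies Assumption~\ref{ass_smooth}. Under that assumption, the optimal exponent of $d$ lies between $1/3$ and $1$.

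\appendix
\section*{\Large Appendix}

\section{Useful Results}

\begin{lemma}\label{lem_basic}
Let Assumption~\ref{ass_smooth} hold with $G=1$, and let $\|M\|_1\le1$.
\begin{enumerate}
\item[(i)] $\nabla f_M$ is $1$-Lipschitz and $\|\nabla f_M\|\le2$. If $A=\xi\xi^\top$ with $\|\xi\|=1$, then $\|\nabla f_A\|^2\le2f_A$.
\item[(ii)] Let $a(\sigma)$ be either $\nabla f_M$ along a leg with matrix $\pm M$, or the difference of two legs with the same matrix. For $0\le\sigma\le1$,
\[
e^{-\sigma}\|a(0)\|\le\|a(\sigma)\|\le e^\sigma\|a(0)\|,\qquad
\|a(\sigma)-a(0)\|\le2\sigma\|a(0)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Smoothness gives $0\le f_A(w-\nabla f_A(w))\le f_A(w)-\frac12\|\nabla f_A(w)\|^2$. The rest of (i) follows from $f_A\le1$ and the spectral decomposition of $M$. In both cases of (ii), $a$ is Lipschitz with $\|a'\|\le\|a\|$ almost everywhere. Apply Gr\"onwall's inequality in both time directions, and use $e^\sigma-1\le2\sigma$.
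\end{proof}

\begin{lemma}\label{lem_base}
Under Assumption~\ref{ass_smooth}, Framework~\ref{fw} has $\Reg_T\ge\frac14\min\{T,1/(48\kappa)\}$.
\end{lemma}

\begin{proof}
Normalize $G=1$. Choose a unit $\xi$ with $\xi^\top h(w^{(0)})\xi\le1/2$. Each step has length at most $3\kappa$, so $\xi^\top X^{(t)}\xi\le\frac12+6t\kappa+\delta\le\frac34$ for $t\le1/(48\kappa)$. Use the gain $\xi\xi^\top$ in these rounds and zero afterwards.
\end{proof}

\section{Additional Discussion}\label{app_discussion}

\subsection{About Framework~\ref{fw}}

Take $G=1$. By Lemma~\ref{lem_basic}, evaluating the gradient within distance $O(\kappa)$ of $w^{(t)}$ changes a step by $O(\kappa^2)$. Hence implicit steps, extragradient steps and exact gradient flow have $\delta=O(\kappa)$. So does the rescaling in Lemma~\ref{lem_vector}.

Let $\bar w^{(t)}$ be heavy-ball iterates with momentum $\beta\in[0,1)$, step $(1-\beta)\kappa$ and zero initial velocity. The points $w^{(t)}=\bar w^{(t)}+\frac\beta{1-\beta}(\bar w^{(t)}-\bar w^{(t-1)})$ satisfy $w^{(t+1)}=w^{(t)}+\kappa\nabla f_{M^{(t)}}(\bar w^{(t)})$ and $\|w^{(t)}-\bar w^{(t)}\|\le2\kappa/(1-\beta)$. Thus $\delta=4\kappa/(1-\beta)$ suffices.

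For random initialization, the results apply to each outcome, with an adversary who knows that outcome.

\subsection{About Assumption~\ref{ass_smooth}}

Maps such as $UU^\top/\|U\|_F^2$ and the one in Lemma~\ref{lem_vector} satisfy the assumption with $G=O(1)$, once they are smoothly interpolated to $I/d$ on the ball of radius $1/2$. Gradient iterates started on the unit sphere never enter this ball.

Without a bound on $\eta G$, a model can encode another algorithm, as in the emulation results of \citet{abbe}. Suppose that the gains come from a finite set and $T$ is fixed. Let $\W$ be the space of traceless symmetric matrices. Only finitely many $Y\in\W$ occur as the traceless part of a cumulative gain. Near each of them, set $h(w)=X(Y)+w-Y$, where $X(Y)\succ0$ is the prediction of matrix multiplicative weights. Join these pieces to $I/d$ by bump functions. Gradient descent from zero with $\eta=1$ then reproduces those predictions exactly.

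\section{Proofs of Lemmas}

\subsection*{Proof of Lemma~\ref{lem_vector}}
\begin{proof}
Let $r_j=\ip{M}{P_j-h(w)}$, so that $|r_j|\le2$, $\sum_jw_j^2r_j=0$ and $\sum_jw_j^2r_j^2\le1$. One round multiplies $w_j$ by $1+2\eta r_j$ and divides it by at most $\sqrt{1+4\eta^2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the value $\log w_j$ increases by at least $2\eta r_j-18\eta^2$. It starts at $-\frac12\log N$ and never exceeds zero. Summing over the rounds gives the claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem_anchor}}
\begin{proof}
We select a penalized near-maximizer, in the spirit of \citet{ekeland}. For a sequence of $t\le T$ gains, put
\[
Y=\kappa\sum_{j<t}M^{(j)},\qquad
\Gamma_0=\kappa\sum_{j<t}\ip{M^{(j)}}{X^{(j)}},\qquad
J=\max_{\|v\|=1}\ip{Y}{X_v}-\Gamma_0-\frac{2Rt}T .
\]
Padding the sequence with zero gains shows that $\lambda_{\max}(Y)-\Gamma_0\le R$. Hence $J\le R-2Rt/T$, where $R>0$ by Lemma~\ref{lem_base}. The empty sequence has $J=0$. Choose a sequence with $J\ge\max\{0,\sup J-\varepsilon^2\}$, and let $w_*=w^{(t)}$. Then $t\le T/2$.

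The maximum over $v$ is attained at a top eigenvector $u$ of $Y$. Subtracting $\ip{Y}{X_u}-\Gamma_0\ge0$ from $\lambda_{\max}(Y)-\Gamma_0\le R$ gives \eqref{eq_gap}.

Now take a path as in the statement. Let $N=\lceil s/\kappa\rceil$ and $\tau=s/N\le\kappa$. Extend the chosen sequence by $N$ copies of $(\tau/\kappa)M$ for each leg with matrix $M$. Since $\kappa\le\varepsilon\le s\le1$, this adds at most $8s/\kappa\le T/2$ rounds, by \eqref{eq_regime}. It replaces $Y$ by $Y+Z$.

Each new round is an Euler step of duration $\tau$, perturbed by at most $\delta\kappa$. The local Euler error is at most $\tau^2$. The distance $E_j$ between the iterate and the path after $j$ new rounds therefore satisfies
\[
E_0=0,\qquad E_{j+1}\le(1+\tau)E_j+\kappa^2+\delta\kappa .
\]
Thus $E_j\le8e^4s(\kappa+\delta)\le C\varepsilon$. In each round, the increment of $\Gamma_0$ differs from the gain of the path by at most $\tau(\delta+2E_j+4\kappa)$. The total difference is at most $C\varepsilon s$. The penalty increases by at most $16Rs/(\kappa T)\le16\varepsilon s$.

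Consequently, for every unit $v$, the extension increases $J$ by at least
\[
\ip{Y+Z}{X_v}-\ip{Y}{X_u}-\Gamma-C\varepsilon s .
\]
The increase is at most $\varepsilon^2\le\varepsilon s$, which proves \eqref{eq_anchor}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem_direction}}
\begin{proof}
Complete $u$ to an orthonormal eigenbasis $u,\xi_2,\dots,\xi_d$ of $Y$, and let $\gamma_j=\lambda_{\max}(Y)-\xi_j^\top Y\xi_j\ge0$. By \eqref{eq_gap} and $h(w_*)\in\K$,
\[
\sum_{j=2}^d\Big(\frac{\gamma_j}{2Rd}+\xi_j^\top h(w_*)\xi_j\Big)\le2 .
\]
Some term is at most $2/(d-1)\le4/d$. Its eigenvector $\xi$ has gap $\gamma\le8R$ and $p(0)\le4/d$. Replacing $\xi$ by $-\xi$ changes the sign of $p'(0)=\ip{\nabla f_A(w_*)}{\nabla f_B(w_*)}$, so we may assume $p'(0)\le0$.

Consider the two legs of duration one with matrices $\pm B$. Along each, $\pm f_B$ increases at rate $\|\nabla f_B\|^2\le e^2\mu$. Their gains are therefore at most $\pm f_B(w_*)+e^2\mu/2$. Apply \eqref{eq_anchor} with $v=u\cos\theta\pm\xi\sin\theta$, and average the two inequalities:
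\[
\frac{e^2}2\mu\ \ge\ \frac12\sin\theta\cos\theta-\frac\gamma2\sin^2\theta-C\varepsilon .
\]
Choose $\sin\theta=1/(32(R+1))$ with $\cos\theta\ge1/2$. The right side is then at least $1/(256(R+1))-C\varepsilon$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem_loop}}
\begin{proof}
Fix $\omega\in\{-1,1\}$ and follow the loop $(B,\omega A,-B,-\omega A)$ from $w_*$, with each leg of duration $s$. Put $a=\nabla f_A(w(s))$ and $b=\nabla f_B(w(s))$. Then $\ip ab=p'(s)$. By Lemma~\ref{lem_basic}, which we use throughout, $\|a\|\le\sqrt{2P}$ and $\|b\|\le e\sqrt\mu$.

\emph{Second leg.} Along this leg $f_A$ changes at rate $O(P)$. Its gain is $\omega sp(s)+O(s^2P)$, and its displacement is $\omega sa+O(s^2\sqrt P)$.

\emph{First and third legs.} The curve $\sigma\mapsto w(s-\sigma)$ is a leg with matrix $-B$. Write the third leg as $w(s-\sigma)+\Delta(\sigma)$, so that $\Delta(0)$ is the displacement of the second leg. For $0\le\sigma\le s$,
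\[
\Delta(\sigma)=\omega sa+O(s^2\sqrt P),\qquad
\nabla f_B(w(s-\sigma))=b+O(s\sqrt\mu).
\]
By smoothness of $f_B$, the combined gain of these two legs is
\begin{align*}
&-\int_0^s\big[f_B(w(s-\sigma)+\Delta(\sigma))-f_B(w(s-\sigma))\big]\,d\sigma\\
&\qquad=-\int_0^s\ip{\nabla f_B(w(s-\sigma))}{\Delta(\sigma)}\,d\sigma+O(s^3P)
=-\omega s^2p'(s)+O\big(s^3\sqrt{\mu P}+s^3P\big).
\end{align*}

\emph{Fourth leg.} It starts at $w_*+\Delta(s)$, within $O(s\sqrt P)$ of $w_*$. Since $\|\nabla f_A(w_*)\|\le\sqrt{2P}$, its speed is $O(\sqrt P)$, and it stays within $O(s\sqrt P)$ of $w_*$. Hence $f_A=p(0)+O(sP)$ along it, and its gain is $-\omega sp(0)+O(s^2P)$.

Adding the four gains gives
\[
\Gamma=\omega s\big[p(s)-p(0)-sp'(s)\big]+O\big(s^3\sqrt{\mu P}+s^2P\big).
\]
Inequality \eqref{eq_anchor} with $Z=0$ and $v=u$ gives $\Gamma\ge-C\varepsilon s$. Use both values of $\omega$ and divide by $s$.
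\end{proof}

\subsection*{Proof of Lemma~\ref{lem_slow}}
\begin{proof}
Let $\alpha\in(0,1/4]$ be an absolute constant to be chosen, and set
\[
s_1=\alpha\sqrt\mu,\qquad s_0=\alpha\mu s_1,\qquad P=\max_{[0,s_1]}p .
\]
Since $\mu\le4$, we have $s_0\le s_1\le1$. If $s_0<\varepsilon$, then $\mu\le\alpha^{-4/3}\varepsilon^{2/3}$ and the claim follows. We therefore assume $s_0\ge\varepsilon$. Until $\alpha$ is chosen, all constants below are independent of it.

\emph{Lower bound on $P$.} By \eqref{eq_psd} and Lemma~\ref{lem_basic},
\[
2\sqrt P\ge f_B(w(s_1))-f_B(w_*)=\int_0^{s_1}\|\nabla f_B(w(s))\|^2ds\ge e^{-2}\mu s_1 .
\]
Thus
\begin{equation}\label{eq_Plower}
P\ge\tfrac14e^{-4}\alpha^2\mu^3 .
\end{equation}

\emph{Upper bound on $P$.} Let $F(s)=(p(s)-p(0))/s$. On $[0,s_1]$, the function $p'=\ip{\nabla f_A}{\nabla f_B}$ is Lipschitz with constant $C(\mu+\sqrt{\mu P})$. Since $p'(0)\le0$,
\[
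F(s)\le Cs_0\big(\mu+\sqrt{\mu P}\big)\qquad(0<s\le s_0).
\]
On $[s_0,s_1]$, Lemma~\ref{lem_loop} gives
\[
F'(s)=\frac{sp'(s)-p(s)+p(0)}{s^2}\le C\Big(\frac\varepsilon{s^2}+\sqrt{\mu P}+\frac Ps\Big).
\]
Integrating, and using $p(s)=p(0)+sF(s)$, we obtain
\[
P\le p(0)+Cs_1\Big(s_0\mu+\frac\varepsilon{s_0}+s_1\sqrt{\mu P}+P\log\frac{s_1}{s_0}\Big).
\]
The four terms are controlled by
\[
s_1s_0\mu=\alpha^3\mu^3,\qquad
\frac{s_1}{s_0}=\frac1{\alpha\mu},\qquad
s_1^2\sqrt{\mu P}\le\frac{\alpha^3\mu^3+\alpha P}2,\qquad
s_1\log\frac{s_1}{s_0}\le2\sqrt\alpha,
\]
where the last inequality uses $\log x\le2\sqrt x$. Hence, for an absolute constant $C_1$,
\[
P\le p(0)+C_1\Big(\alpha^3\mu^3+\frac\varepsilon{\alpha\mu}+\sqrt\alpha\,P\Big).
\]
Choose $\alpha$ with $C_1\sqrt\alpha\le1/2$ and $2C_1\alpha\le e^{-4}/8$. Together with \eqref{eq_Plower}, this yields
\[
\tfrac18e^{-4}\alpha^2\mu^3\le2p(0)+\frac{2C_1\varepsilon}{\alpha\mu}.
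\]
So $\mu^3\le Cp(0)$ or $\mu^4\le C\varepsilon$. Finally, $p(0)\le4/d$.
\end{proof}

\section{Technical Proofs for Theorem~\ref{thm_general}}

\subsection*{Proof of Theorem~\ref{thm_general}}
\begin{proof}
If $\kappa T<16$, Lemma~\ref{lem_base} gives $\Reg_T\ge cT$, which suffices. Otherwise it gives $R\ge1/192$. In that case we claim that
\begin{equation}\label{eq_implicit}
R\ge c\min\{d^{1/3},\varepsilon^{-1/4}\}.
\end{equation}
This is immediate when $\varepsilon>1$. When $\varepsilon\le1$, Lemmas~\ref{lem_direction} and~\ref{lem_slow} give
\[
\frac1{193R}\le\frac1{R+1}\le C(\mu+\varepsilon)\le C\big(d^{-1/3}+\varepsilon^{1/4}\big),
\]
which proves \eqref{eq_implicit}. Now $\varepsilon\le2\max\{R/(\kappa T),\kappa+\delta\}$. Hence $R\ge cd^{1/3}$, or $R\ge c(\kappa+\delta)^{-1/4}$, or $R\ge c(\kappa T/R)^{1/4}$. The last alternative gives $R\ge c(\kappa T)^{1/5}$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor_rates}}
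\begin{proof}
Theorem~\ref{thm_general} gives
\[
\Reg_T\ge c_K\min\big\{T,\ T^{1/5}\kappa^{-4/5},\ d^{1/3}\kappa^{-1},\ \kappa^{-5/4}\big\}.
\]
Substituting $\kappa\le\lambda/\sqrt T$ proves (a). For (b), put $L=\Reg_T+\kappa T$ and substitute $\kappa\le L/T$. Up to constants depending on $K$, the four terms give $L\ge T$, $L\ge T^{5/9}$, $L\ge d^{1/6}\sqrt T$ and $L\ge T^{5/9}$, respectively.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor_pca}}
\begin{proof}
We work in the normalized parameters. If $\|M\|_1\le1$, then $M+I$ has eigenvalues in $[0,2]$. It is thus a sum of $2d$ matrices $zz^\top$ with $\|z\|\le1$. Fix one such decomposition for each $M$, and present it as a block of $2d$ rounds.

During a block, the iterates stay within $4d\kappa$ of the block's starting point $w$. Since $f_I\equiv1$, the total displacement is within $8d^2\kappa^2$ of $\kappa\nabla f_M(w)$. The total gain is within $16d^2\kappa$ of $1+f_M(w)$. The matrix $I$ also adds exactly one to every comparator's gain.

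For small $\eta$, the starting points of the blocks therefore follow Framework~\ref{fw} with $\delta=8d^2\kappa$. Over $T$ blocks,
\[
\kappa\Reg_T\le DG+\rho\kappa T,\qquad \rho=2d\,r(\eta)+16d^2\kappa .
\]
Take $T=\lceil1/(\kappa\sqrt\rho)\rceil$ and let $\eta\to0$. Then $\kappa T\to\infty$, $\rho\kappa T\to0$ and $\kappa+\delta\to0$. Theorem~\ref{thm_general} gives $DG\ge cd^{1/3}$.
\end{proof}

\section{Technical Proofs for Theorems~\ref{thm_mirror} and~\ref{thm_upper}}

\subsection*{Proof of Theorem~\ref{thm_mirror}}
\begin{proof}
We have $D>0$, since $D=0$ would give $\ip{\nabla\Psi(0)}{Y}\ge\lambda_{\max}(Y)$ for all $Y$. Also $G=0$ is possible only when $\nabla\Psi$ is constant, because $f_M$ is then affine and bounded along every leg with matrix $M$. In that case $D=\infty$. We interpret $DG$ as infinite whenever either factor is, and assume that both are finite.

Every $Y\in\Sym$ is the total of a path. At its endpoint, $f_M(w)=\ip{\nabla\Psi(Y)}{M}$. Differentiating along a further leg with matrix $M'$ gives
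\[
\ip{\nabla f_M(w)}{\nabla f_{M'}(w)}=\nabla^2\Psi(Y)[M,M'].
\]
Let $\|A\|_1,\|B\|_1\le1$. Differentiating $\|\nabla f_B\|^2$ along a leg with matrix $A$ gives
\begin{equation}\label{eq_third}
\big|\nabla^3\Psi(Y)[B,B,A]\big|
=2\big|\ip{\nabla^2f_B\,\nabla f_A}{\nabla f_B}\big|
\le2G\sqrt{\nabla^2\Psi(Y)[A,A]\;\nabla^2\Psi(Y)[B,B]} .
\end{equation}

Let $\bar\Psi(Y)=\mathbb E\,\Psi(OYO^\top)$, where $O$ is a uniformly random orthogonal matrix. By Cauchy--Schwarz, $\bar\Psi$ also satisfies \eqref{eq_third}. It is convex, its gradient lies in $\K$, and $\bar\Psi(Y)-\bar\Psi(0)\ge\lambda_{\max}(Y)-D$. Moreover,
\begin{equation}\label{eq_equiv}
\nabla\bar\Psi(OYO^\top)=O\,\nabla\bar\Psi(Y)\,O^\top .
\end{equation}

Take $A,B$ from \eqref{eq_AB} with $u=e_1$ and $\xi=e_2$, and let $Y_t=\operatorname{diag}(4D,-t,0,\dots,0)$ for $t\ge0$. Applying \eqref{eq_equiv} to diagonal sign matrices shows that $\nabla\bar\Psi(Y_t)$ is diagonal. Call its first two entries $a(t)$ and $b(t)$. Convexity gives
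\[
4D\,a(0)\ge\bar\Psi(Y_0)-\bar\Psi(0)\ge3D .
\]
At $t=0$ the last $d-1$ entries are equal by symmetry, so $b(0)\le1/(4(d-1))$.

Differentiate \eqref{eq_equiv} along rotations of the first two coordinates. This gives
\[
\mu(t):=\nabla^2\bar\Psi(Y_t)[B,B]=\frac{a(t)-b(t)}{2(4D+t)} .
\]
Hence $\mu(0)\ge1/(16D)$ and $\mu(28D)\le1/(64D)$. Let $t_1\le28D$ be the first time at which $\mu=1/(64D)$. Since $-b'(t)=\nabla^2\bar\Psi(Y_t)[A,A]$, inequality \eqref{eq_third} reads $|(\sqrt\mu)'|\le G\sqrt{-b'}$ on $[0,t_1]$. Therefore
\[
\frac1{8\sqrt D}\le G\int_0^{t_1}\sqrt{-b'(t)}\,dt\le G\sqrt{t_1b(0)}\le G\sqrt{\frac{7D}{d-1}} .
\]
The claim follows from $8\sqrt7<22$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm_upper}}
\begin{proof}
As in \citet{lwla}, we embed the Hessian metric isometrically and extend by the nearest-point map. We replace Nash's theorem by an explicit embedding, built from the classical representation of Fisher information by square roots of densities.

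\emph{Step 1: the mirror flow.}
The maximizer defining $\Psi(Y)$ is $\nabla\Psi(Y)=(\lambda I-Y)^{-2}$, where $\lambda>\lambda_{\max}(Y)$ makes the trace equal to one. Thus $\Psi$ is smooth. Since $\Psi(0)=2\sqrt d$ and $\Psi(Y)\ge\lambda_{\max}(Y)$, we have $D\le2\sqrt d$.

Let $\K^\circ$ be the set of positive definite matrices in $\K$. For $X\in\K^\circ$ put $S=X^{1/2}$, so that $\|S\|\le\|S\|_F=1$. In an eigenbasis of $S$ with eigenvalues $s_i$, define
\[
\|V\|_X^2=\sum_{i,j}\frac{V_{ij}^2}{s_is_j(s_i+s_j)} .
\]
Fix $M$ with $\|M\|\le1$, and put
\[
m=\frac{\tr(S^3M)}{\tr S^3},\qquad N=M-mI,\qquad V_M=S^2NS+SNS^2 .
\]
Then $\|N\|\le2$ and $\tr V_M=0$. If $\dot Y=M$, differentiation of $X=(\lambda I-Y)^{-2}$ gives $\dot X=V_M$. Also $\ip{V_M}{V}_X=\ip{M}{V}$ for every traceless $V\in\Sym$. So $V_M$ is the gradient of $\ip MX$ on $\K^\circ$ in this metric.

\emph{Step 2: the embedding.}
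Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. In $\W=L^2((0,\infty)\times\R^d)$, define
\[
\Phi(X)(t,z)=\frac4{\sqrt\pi}\Big(\sqrt{\varphi_{X+t^2I}(z)}-\sqrt{\varphi_{I/d+t^2I}(z)}\Big).
\]
On compact subsets of $\K^\circ$, this function and its derivatives in $X$ have $L^2(dz)$ norms at most a constant times $(1+t^2)^{-1}$. Hence $\Phi$ is a smooth map into $\W$.

Write $\Sigma=X+t^2I$, $V^{t}=\Sigma^{-1/2}V\Sigma^{-1/2}$ and $g=\Sigma^{-1/2}z$. Under $\varphi_\Sigma$, the vector $g$ is standard Gaussian. The score $\ell_V=\partial_V\log\varphi_\Sigma$ satisfies
\[
\ell_V=\tfrac12(g^\top V^{t}g-\tr V^{t}),\qquad
\partial_U\ell_V=-g^\top U^{t}V^{t}g+\tfrac12\tr(U^{t}V^{t}),
\]
and
\[
\partial_V\sqrt{\varphi_\Sigma}=\tfrac12\ell_V\sqrt{\varphi_\Sigma},\qquad
\partial_U\partial_V\sqrt{\varphi_\Sigma}=\big(\tfrac14\ell_U\ell_V+\tfrac12\partial_U\ell_V\big)\sqrt{\varphi_\Sigma}.
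\]
We have $\mathbb E\ell_V^2=\frac12\|V^t\|_F^2$ and $\int_0^\infty\frac{dt}{(a^2+t^2)(b^2+t^2)}=\frac\pi{2ab(a+b)}$ for $a,b>0$. It follows that
\begin{equation}\label{eq_iso}
\|\partial_V\Phi\|^2=\frac2\pi\int_0^\infty\|V^t\|_F^2\,dt=\|V\|_X^2 .
\end{equation}
The moments of Gaussian quadratic forms give $\mathbb E\ell_V^4\le C\|V^t\|_F^4$ and $\mathbb E(\partial_U\ell_V)^2\le C\|U^t\|_F^2\|V^t\|_F^2$. Therefore
\begin{equation}\label{eq_second}
\|\partial_U\partial_V\Phi\|\le C\sup_{t>0}\|U^t\|_F\,\|V\|_X=C\|S^{-1}US^{-1}\|_F\,\|V\|_X .
\end{equation}
For $U=V_M$, the Frobenius norm on the right is $\|SN+NS\|_F\le4$.

\emph{Step 3: the parameterization.}
By \eqref{eq_iso}, $\Phi$ is an isometric immersion. If $\Phi(X_n)\to\Phi(X)$, every subsequence has a further subsequence along which the Gaussian laws converge in Hellinger distance for almost every $t$. This forces $X_n\to X$, so $\Phi$ is an embedding. Its image $\mathcal M$ is a finite-dimensional submanifold, and the nearest-point map $\Pi$ is smooth on an open neighborhood of $\mathcal M$. Set
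\[
h=\Phi^{-1}\circ\Pi,\qquad w^{(0)}=\Phi(I/d).
\]
At points of $\mathcal M$, the function $f_M$ is locally constant along normal lines. Its gradient is thus tangent to $\mathcal M$, and \eqref{eq_iso} gives
\begin{equation}\label{eq_lift}
\nabla f_M(\Phi(X))=\partial_{V_M}\Phi(X).
\end{equation}
By Step 1 and uniqueness of solutions, $h$ realizes $\Psi$.

\emph{Step 4: the Hessian bound.}
Fix a traceless $V\in\Sym$, and put $E=\partial_VS$ and $\nu=\|S^{-1/2}E\|_F=\|ES^{-1/2}\|_F$. From $V=SE+ES$ we get $\|V\|_X^2=2\nu^2$. The derivative $\partial_VV_M$ is the sum of
\[
ESNS+SENS+S^2NE-(\partial_Vm)S^3
\]
and its transpose. For any matrix $Q$, the norm $\|Q\|_X=\|Q^\top\|_X$ is at most both $\|S^{-1}QS^{-1/2}\|_F$ and $\|S^{-1/2}QS^{-1}\|_F$. The first three terms therefore have $X$-norms at most
\[
\|S^{-1/2}ESN\|_F,\qquad \|ENS^{1/2}\|_F,\qquad \|SNES^{-1/2}\|_F,
\]
and each of these is at most $2\nu$. For the last term,
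\[
\partial_Vm=\frac{2\tr(ES^2N)+\tr(ESNS)}{\tr S^3}.
\]
Factoring out $ES^{-1/2}$ and applying Cauchy--Schwarz bounds each of the two traces by $2\nu\sqrt{\tr S^3}$ in absolute value. Since $\|S^3\|_X^2=\frac12\tr S^3$, the last term has $X$-norm at most $5\nu$. Altogether, $\|\partial_VV_M\|_X\le22\|V\|_X$.

Now differentiate \eqref{eq_lift} in direction $V$. One resulting term is bounded by \eqref{eq_second}, and the other by \eqref{eq_iso} and the last estimate. We obtain
\[
\|\nabla^2f_M(\Phi(X))\,\partial_V\Phi\|\le C\|V\|_X=C\|\partial_V\Phi\| .
\]
So the Hessian is bounded by $C$ on tangent vectors. It is self-adjoint, and its normal--normal block vanishes because $f_M$ is locally constant along normal lines. Its operator norm is therefore at most $2C$ at every point of $\mathcal M$.
\end{proof}

\end{document}
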